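\documentclass{article}
\usepackage{amsmath,amssymb}
\newenvironment{pf}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf PushPush is Universal in 3D, but Not in 2D Corridors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em PushPush} a robot pushes one block at a time, and a pushed block
slides until it is stopped. We prove that in 3D, with all blocks movable,
every finite-state gadget can be built exactly: no sequence of moves makes
it violate its specification. In particular there is a permanent one-way
gadget. If fixed blocks are allowed, corridors of width~1 suffice.
In 2D, by contrast, no general crossover can be built from corridors of
width~1, even with fixed blocks. This proves the corridor case of a 1999
conjecture of O'Rourke and the Smith Problem Solving Group. If blocks slide
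only one cell, planar corridors admit neither a crossover nor a permanent
one-way gadget. Our 2D results do not cover wider boards, or one-way gadgets
under full sliding.
\end{abstract}

\section{Introduction}
Hardness proofs for pushing-block puzzles are assembled from gadgets, and
the weaker the robot, the worse its gadgets behave. In proving PushPush
NP-hard in 3D, O'Rourke and the Smith Problem Solving Group~\cite{OS99}
observed that their one-way gadget is ruined by its first use. They
conjectured that 2D PushPush has neither a general crossover nor a permanent
one-way gadget. Demaine, Demaine, and O'Rourke~\cite{DDO00a,DDO00b} proved
NP-hardness in 2D with crossovers of limited use. They again remarked that a
general one seems impossible, both for PushPush and for {\em Push-1}, where
a pushed block moves a single cell.

The complexity of these games is now known. PushPush is
PSPACE-complete~\cite{DHH04}, and so is Push-1, with fixed
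blocks~\cite{ACD22} or without them~\cite{MIT25,DL25}. The Push-1 proofs use
{\em checkable\/} gadgets, which the robot can break, together with a final
inspection that exposes the damage. Unbreakable one-way gadgets and doors
are known for a robot that can push arbitrarily many blocks~\cite{ACD22}.

Here we return to the question behind the two conjectures: which gadgets can
a robot of strength one really have? A hardness result does not answer it,
since a reduction may work around a missing gadget. For 3D PushPush we give
a complete answer: all finite-state gadgets
(Theorem~\ref{thm:universal}). For planar corridors of width~1, the material
from which the gadgets of~\cite{OS99} are made, we prove the crossover
conjecture (Theorem~\ref{thm:cross}), and we prove the Push-1 analogues of
both conjectures (Theorem~\ref{thm:push1}). We know of no earlier exact
universality theorem for a robot of strength one, and no earlier proof that
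either conjectured gadget is missing from a class of boards in these games.

We use the gadget framework of~\cite{DGLR18}, comparing gadgets by their
possible sequences of traversals as in~\cite{Hen21}. The idea that a door
can simulate every other gadget is due to~\cite{ABD20}; our work in 3D lies
in building a door that cannot be broken.

\section{Problem Classification}
A {\em board\/} is a finite set of {\em floor\/} cells in $\mathbb Z^2$ or
$\mathbb Z^3$, some holding blocks. All other cells are walls. The robot
walks between adjacent empty floor cells. It may push an adjacent block if
the cell beyond is empty floor, and it then steps into the vacated cell. We
classify boards and rules by four characteristics.
\begin{enumerate}
\item The dimension is 2 or 3.
\item A pushed block slides as far as it can (PushPush) or one cell (Push-1).
\item A {\em corridor board\/} has no $2\times2$ square of floor cells.
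\item A board has {\em thick walls\/} if no wall cell has floor on two
opposite sides. Its walls can then be ordinary movable blocks, since none of
them could be the first to move. Otherwise we regard the offending wall
cells as fixed blocks.
\end{enumerate}

A {\em gadget\/} is a board with designated {\em ports}, which are initially
empty floor cells with exactly one floor neighbor. In a {\em visit\/}
$p\to q$ the robot enters at an empty port $p$, plays, and leaves at port
$q$. Blocks never leave the gadget, and they stay put between visits. The
{\em behavior\/} of the gadget is the set of possible finite sequences of
visits.

A {\em specification\/} has finite sets of states and ports, an initial
state, and transitions $(\sigma,p)\to(\sigma',p')$. A visit $p\to q$ to it
is a chain of transitions, possibly empty, that starts at $p$ in the current
state and ends at $q$. This defines its behavior. Every gadget has the
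behavior of some specification: take its block configurations as states.

Three behaviors will matter.
\begin{itemize}
\item A {\em permanent one-way gadget\/} permits $x\to y$ any number of
times, and never permits $y\to x$.
\item An {\em alternator\/} has ports $a,a',b,b'$. Apart from visits that
return to their starting port, it permits exactly the prefixes of
$a\to a',\ b\to b',\ a\to a',\ \dots$ This is the directed symmetric
self-closing door of~\cite{ABD20}.
\item A planar {\em general crossover\/} has ports $a,b,c,d$ in this order
around its outside, so every floor path from $a$ to $c$ meets every floor
path from $b$ to $d$. We ask only that it permit the pair
$a\to c,\ b\to d$ any number of times, and never permit $a\to d$.
\end{itemize}

\section{Elementary Gadgets}
\label{sec:pieces}
Through Section~\ref{sec:sim} the game is 3D PushPush. Our blocks rest on a
cyclic sequence of cells called {\em stations}. Each station lies on a
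straight corridor, its {\em line}, which ends at the preceding station, its
{\em target}. The cells strictly between a station and its target are its
{\em front}; the rest of the line, behind the station, is its {\em rear}.
A station {\em fires\/} when its block is pushed, and {\em misfires\/} if
that push is backward, into the rear.

Initially every station but one is occupied. In intended play the successor
of the empty station fires forward, so the vacancy travels around the cycle.
The difficulty is that a misfire creates an extra vacancy.

We use three pieces. An expression such as $(x\ge0,-1,0)$ denotes a ray of
floor cells, to be cut off and connected later. Nearby cells that are not
listed are walls.

\subsection{Gate}
A gate has its station at the origin.
\begin{center}
\begin{tabular}{ll}
its line, forward $+y$ & $(0,y\ge-1,0)$\\
front of the next station & $(x\le-1,0,0)$\\
access to its rear & $(x\ge1,-1,0)$
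\end{tabular}
\end{center}
Its rear is the single cell $(0,-1,0)$. A side corridor joins the access ray
to an opening in the middle of its long front. The front, the side corridor,
and the rear form the gate's {\em chamber}. The chamber touches the rest of
the board only at the gate's station and at its target.

The robot passes a gate by entering the chamber from the empty target,
walking round to the rear, and shooting the block into the target, which
closes the way it came. This resembles the No-Reverse gadget
of~\cite{DDO00b} and the breakable diode of~\cite{ACD22}. Like the latter,
a gate on its own can be cheated by a backward push.

\subsection{Handoff}
The handoff contains three consecutive stations $E=(1,0,1)$, $R=(0,0,1)$,
and $I=(0,0,0)$. The target of $I$ is $R$, and the target of $R$ is $E$.
\begin{center}
\begin{tabular}{ll}
line of $E$, forward $+y$ & $(1,y\ge-1,1)$\\
access to the rear of $E$ & $(x\ge2,-1,1)$\\
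exit corridor from $E$ & $(1,0,z\ge2)$\\
line of $R$, forward $+x$ & $(x\le1,0,1)$\\
line of $I$, forward $+z$ & $(0,0,z\le1)$\\
front of the next station & $(0,y\ge1,0)$
\end{tabular}
\end{center}
Station $E$ is given a chamber as above and counts as a gate. Stations $R$
and $I$ have empty fronts and long rears.

\subsection{Lock}
The lock contains three consecutive stations $K=(1,0,0)$, $J=(0,0,0)$, and
$D=(0,0,-1)$. The target of $D$ is $J$, and the target of $J$ is $K$.
\begin{center}
\begin{tabular}{ll}
line of $K$, forward $+y$ & $(1,y\ge-1,0)$\\
access to the rear of $K$ & $(x\ge2,-1,0)$\\
return corridor from $K$ & $(x\ge1,0,-1)$\\
line of $J$, forward $+x$ & $(-1\le x\le1,0,0)$\\
shaft & $(-1,0,z\ge1)$\\
line of $D$, forward $+z$ & $(0,0,-2\le z\le0)$\\
access to the rear of $D$ & $(0,y\ge1,-2)$\\
front of the next station & $(0,y\le-1,-1)$
\end{tabular}
\end{center}
Station $K$ is given a chamber and counts as a gate. Stations $J$ and $D$
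have empty fronts and one-cell rears. We call the rear $(-1,0,0)$ of $J$ the
{\em socket}. It is also the bottom cell of the shaft.

The {\em corridor variant\/} of the lock uses $(x\ge1,0,1)$ as its return
corridor instead.

\begin{lemma}
\label{lem:geom}
The three pieces have thick walls. The gate, the handoff, and the corridor
variant of the lock have no $2\times2$ floor square, and the variant needs
only one fixed block, at $(0,0,1)$. In every piece, a station has floor on
both sides only along its own line, and a one-cell rear has floor on both
sides along no axis.
\end{lemma}
\begin{pf}
These are read off the tables. In each of the three pieces, every
axis-parallel line meets the floor in an interval. In the variant the only
exception is the line $y=0,z=1$, where $(0,0,1)$ separates the shaft from
the return corridor. The only floor square in any piece is the one formed by
$J$, $K$, $(1,0,-1)$, and $D$, and the variant removes it.
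\end{pf}

\section{Stage Component}
A {\em stage\/} consists of the consecutive stations
\[
R,\ I,\ K_1,\dots,K_m=K,\ J,\ D,\ G_1,\dots,G_\ell=E,
\]
where the $K_i$ and $G_i$ are gates. We call $E$ the {\em door\/} of the
stage. One handoff holds $R$, $I$, and the door of the previous stage.
The stage is laid out as follows.
\begin{enumerate}
\item The lock lies far below the handoff, with its shaft continuing the
rear of $I$. Thus {\em the rear of $I$ ends at the socket}.
\item A rectilinear path with long segments leads from the line of $K$ to
the front of $K_1$, which ends at $I$. A suitably rotated gate is placed at
each turn. These are $K_{m-1},\dots,K_1$. In the same way
$G_{\ell-1},\dots,G_1$ lead from the line of $E$ to $D$.
\item The rear of $R$ ends at a cell $T$, the {\em threshold}, where three
mutually perpendicular corridors end: the rear of $R$, the {\em entrance\/}
of the stage, and a corridor of the hall.
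\item The {\em hall\/} is a tree of corridors joining $T$, the return
corridor, the access to the rear of $D$, and an opening in the middle of the
rear of $I$.
\end{enumerate}
Outside the pieces, corridors consist of long straight segments and keep
distance at least~3 from one another except where they join. Every side
opening is a T-junction. In 3D nothing obstructs such a layout, and it
creates no floor squares and no thin walls.

\begin{lemma}
\label{lem:live}
Suppose the previous door is empty, all stations of the stage are occupied,
and no station has misfired. Then the robot can go from the entrance to the
exit corridor of $E$, refilling the previous door and leaving $E$ as the
only empty station of the stage.
\end{lemma}
\begin{pf}
It walks through $T$ and fires $R$. It returns to $T$, crosses the hall, and
fires $I$. It passes the gates $K_1,\dots,K_m$ and regains the hall by the
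return corridor. It fires $J$ from the socket and then fires $D$. Finally it
passes $G_1,\dots,G_\ell$ and stands on $E$.
\end{pf}

The next two lemmas hold for arbitrary play in a cycle of stages. Call a
station {\em jammed\/} if its rear is a single cell holding a block.

\begin{lemma}
\label{lem:jam}
A block pushed backward never moves again, and a jammed station never fires.
After a misfire of $R$, the threshold is occupied forever. After a misfire
of $I$, station $J$ is jammed. After a misfire of any other station, that
station is jammed.
\end{lemma}
\begin{pf}
By Lemma~\ref{lem:geom} and the layout, blocks move only along lines, and
change lines only at stations. A block pushed backward stops at the end of
the rear, where it cannot be pushed along any axis, or against a block
already stuck there. The rear of $R$ ends at $T$, the rear of $I$ ends at
the socket, and all other rears are single cells. Firing a station in either
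direction requires the cell behind it to be free of blocks.
\end{pf}

\begin{lemma}
\label{lem:target}
A station fires only when its target is empty. A block fired forward stops
on the target.
\end{lemma}
\begin{pf}
We use induction on the number of pushes, so no block is resting in a front.
If the station has an empty front, a forward push moves the block onto the
target, and a backward push is made from the target.

Otherwise the station is a gate, and the robot is in its chamber. The
station cannot be refilled while the robot is there, because that is done
from the rear of the next station. So the robot last entered the chamber
from the target, which was then empty. Only this gate can refill the target,
so it is still empty. In both cases the line ends at the target.
\end{pf}

\section{Alternator Component}
Arrange four stages in a cycle, with doors $E_1,\dots,E_4$. Join the exit of
stage~1 to the entrance of stage~2, and the exit of stage~3 to the entrance
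of stage~4. The remaining entrances and exits end in ports:
\[
a\ -\ \text{stage 1}\ -\ \text{stage 2}\ -\ a',
\qquad
b\ -\ \text{stage 3}\ -\ \text{stage 4}\ -\ b'.
\]
Initially $E_4$ is the only empty station. Call the first misfire of any
$R$ or $I$, if there is one, the {\em fatal push}.

\begin{lemma}
\label{lem:order}
In any play the doors fire in the cyclic order $E_1,E_2,E_3,E_4,\dots$, and
at most one door is empty at a time. No door fires after the fatal push.
\end{lemma}
\begin{pf}
Regard $E_4$ as having fired just before play begins. Up to and including
the fatal push, the stations fire in cyclic order, and
\begin{quote}
$(*)$ an empty station either is the last to have fired, or is the target of
a station that has misfired.
\end{quote}
Indeed, before the fatal push every station that has misfired is jammed.
So by $(*)$ and Lemma~\ref{lem:target}, only the successor of the last
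station to fire can fire next. That firing either refills its target or is a
misfire, which preserves $(*)$. A door is the target of an $R$, so during
this period at most one door is empty.

Let the fatal push occur in stage $s$. We claim that some station $X$ among
$K_1,\dots,E_s$ in that stage never fires afterwards.
\begin{itemize}
\item If the fatal push is at $I$, then $J$ is jammed.
\item If some station of stage $s$ misfired earlier, that station is jammed.
\item Otherwise the fatal push is at $R$, and by $(*)$ all of
$I,K_1,\dots,E_s$ are occupied. The threshold is now blocked, so the hall,
the rear of $I$, and all chambers of the stage are sealed off from the
robot. The first of these stations to fire, if any does, must therefore be
$I$, pushed backward from the cell $R$. This jams $J$, so $J$ never fires.
\end{itemize}
Now proceed around the cycle from $X$ to $E_{s-1}$. Suppose a station
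$j\ne E_{s-1}$ in this range never fires after the fatal push. If $j$ is
occupied at that moment, it stays occupied, and its successor never fires by
Lemma~\ref{lem:target}. If $j$ is empty, then by $(*)$ its successor
misfired earlier and is jammed. The range contains all four doors.
\end{pf}

\begin{lemma}
\label{lem:alt}
The component is an alternator.
\end{lemma}
\begin{pf}
By Lemma~\ref{lem:live} every alternating sequence is possible. We show that
nothing else is.

Besides the entrances and exits, the only contact between two stages is the
adjacency of $E_{s-1}$ to the station $R$ of stage $s$. The door cannot be
pushed from $R$, and before the fatal push these two cells are never both
empty, by $(*)$. After a fatal push at an $I$, all doors are occupied
forever. So the robot can use this contact only if the fatal push is the
misfire of this very $R$. In that case the threshold and door of stage $s$
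are occupied forever, and the stage is a dead end attached to $E_{s-1}$.

Hence a visit that starts at $a$ or $a'$ ends at $a$ or $a'$, and fires
neither $E_3$ nor $E_4$. To get from one port to the other it must cross
both $E_1$ and $E_2$.

A visit from $a'$ can cross $E_2$ only if $E_2$ is already empty. Then $E_1$
is occupied, and it cannot fire before $E_3$ does. So this visit returns to
$a'$, and fires no door.

In a visit $a\to a'$, first $E_1$ is empty and later $E_2$ is, so $E_2$
fires. Conversely, once $E_2$ fires, $E_1$ is occupied and neither door
fires again during that visit, which can therefore end only at $a'$.

Thus completed visits $a\to a'$ correspond one-to-one to firings of $E_2$
during completed visits. Likewise visits $b\to b'$ correspond to firings of
$E_4$, and $b'\to b$ is impossible. These firings alternate, starting with
$E_2$, by Lemma~\ref{lem:order}.
\end{pf}

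\section{Complete Simulation}
\label{sec:sim}
Call the two directed passages of an alternator its {\em tunnels}. No block
can reach its ports, so corridors may be attached there freely. Joining $a'$
to $b$ already gives a permanent one-way gadget from $a$ to $b'$. The step
from a door to arbitrary gadgets follows the approach of~\cite{ABD20}, and
is short in 3D.

\begin{theorem}
\label{thm:universal}
Every specification has the same behavior as some 3D PushPush gadget in
which all blocks are movable. It also has the same behavior as some 3D
PushPush corridor gadget with fixed blocks.
\end{theorem}
\begin{pf}
For each state $\sigma$ take an alternator $S_\sigma$, and name its tunnels
{\em set\/} and {\em clear}. The clear tunnel comes first if $\sigma$ is the
initial state, and the set tunnel comes first otherwise. For each transition
$\tau:(\sigma,p)\to(\sigma',p')$ take two more alternators $U_\tau,V_\tau$.
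Connect the following in series, where superscripts number the tunnels:
\[
p,\quad U_\tau^1,\quad \text{clear } S_\sigma,\quad U_\tau^2,\quad
V_\tau^1,\quad \text{set } S_{\sigma'},\quad V_\tau^2,\quad p'.
\]
Ports and tunnels shared by several transitions are joined to all of them by
branching corridors.

We claim that whenever the robot is in the corridors of a port, every
$U_\tau$ and $V_\tau$ is ready for its first tunnel, and exactly one
$S_\sigma$ is ready to be cleared. We regard this $\sigma$ as the current
state.

A robot that passes $U_\tau^1$ cannot go back. If $\tau$ does not start in
the current state, it is trapped and never completes its visit. Otherwise it
clears $S_\sigma$, and of the tunnels it then faces only $U_\tau^2$ is
passable. In the same way it must set $S_{\sigma'}$ and leave through
$V_\tau^2$. It arrives at $p'$ with the claim restored and with current
state $\sigma'$.

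So the completed visits are exactly the chains of transitions. By
Lemma~\ref{lem:geom} the board has thick walls. With the corridor variant of
the lock, for which Lemmas~\ref{lem:live}--\ref{lem:alt} hold verbatim, it
is a corridor board with four fixed blocks per alternator.
\end{pf}

\section{PushPush in 2D}
From now on the board is a planar corridor board, and fixed blocks are
allowed. Call a cell {\em open\/} if the cells above and below it are both
floor. We use the corridor hypothesis only through this observation:
\begin{quote}
a floor cell to the left or right of an open floor cell has no floor above
or below it.
\end{quote}
Everything below also holds with the axes exchanged.

\subsection{Maximal Sliding}
The clause component of~\cite{OS99} shows that one visit can open a passage
for another, by planting a block that stops a later slide. We show that this
cannot happen in a play that can be repeated.

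Let $\Pi$ be a sequence of PushPush visits that starts at time~0 in a
configuration $C$ and returns to $C$. Turn cells that are occupied
throughout $\Pi$ into walls, and imagine $\Pi$ repeated forever in both
directions of time. Then every block has a previous move and a next move.

\begin{lemma}
\label{lem:pair}
Suppose two blocks are horizontally adjacent at some time in $\Pi$. Then one
of them is on an open cell and is the first of the two to move again, and it
moves vertically. The other cell has no floor above or below it. The
previous move of each block was horizontal.
\end{lemma}
\begin{pf}
Neither block can move horizontally while the other remains. This gives the
first two claims, and the third for the block that is not on the open cell.

Suppose the block on the open cell $u$ arrived vertically. Then it was
stopped by a block directly above or below $u$. Apply the first two claims
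to this vertical pair. Since $u$ has floor beside it, its block must next
move horizontally, a contradiction.
\end{pf}

We may assume that after each entry and each push, the robot of $\Pi$ walks
through all the empty cells it can reach and comes back. A cell is
{\em visited\/} once the robot has stood on it at or after time~0. Then:
\begin{itemize}
\item[(F1)] A block on an unvisited cell stays there until that cell is
visited.
\item[(F2)] Just before a push, no empty unvisited cell is adjacent to a
visited cell. (By (F1) it has been empty since time~0.)
\item[(F3)] Every cell that a block leaves or slides over is visited before
the next push.
\end{itemize}
The {\em parent\/} of a visited cell is the cell from which it was first
entered. A port that is first visited by entering the gadget there has no
parent. Following parents from a visited port $q$ gives a path
$v_0,\dots,v_n=q$, where $v_0$ is a port at which some visit of $\Pi$
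begins.

\begin{lemma}
\label{lem:replay}
Starting from $C$, the robot can follow $v_0,\dots,v_n$ in a single visit.
\end{lemma}
\begin{pf}
A {\em gap\/} is a pair of adjacent floor cells. A gap is {\em quiet\/} as
long as, from time~0 on in $\Pi$, no block has crossed it and its two cells
have never been occupied together.

\medskip\noindent{\em Step 1: a quiet gap.}
Suppose $\Pi$ first enters $p=v_i$ by a push, say eastward. Let $p^-=v_{i-1}$
and $p^+$ be its western and eastern neighbors. Since $p$ is not a port, it
has a successor $v_{i+1}$, which is first visited after $p$. Hence
\begin{equation}
\label{eq:child}
\text{if $p^+$ is visited before $p$, then $p$ has floor above or below it.}
\end{equation}

We claim that the gap $g_0=\{p,p^+\}$ is quiet until this push. By (F3), no
block has left $p$ or slid over it. So a block that crossed $g_0$ came from
the east and stopped on $p$, against a block on $p^-$. If instead $p$ and
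$p^+$ were occupied together, then $p^+$ has since been vacated. In either
case $p^+$ was visited before $p$, and the block on $p$ belonged to a
horizontal pair. Its next move is horizontal, so by Lemma~\ref{lem:pair}
there is no floor above or below $p$. This contradicts~(\ref{eq:child}).

\medskip\noindent{\em Step 2: the invariants.}
Call the walk along the path the {\em replay}. Match its $i$th step with the
step at which $\Pi$ first enters $v_i$. We maintain:
\begin{itemize}
\item[(I1)] An unvisited cell that is occupied in the replay is occupied
in~$\Pi$.
\item[(I2)] A gap is no longer quiet if a replay block has crossed it, or
has been stopped across it by a block on its other cell.
\end{itemize}
Here ``visited'' and ``quiet'' always refer to $\Pi$. Both invariants hold
at the start, and they persist while $\Pi$ advances, by (F1). If $v_i$ is
empty in the replay, the robot walks onto it. Otherwise, by (I1), $\Pi$
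enters $v_i$ by a push, and we use the notation of Step~1.

\medskip\noindent{\em Step 3: the replay can push.}
Suppose $p^+$ is occupied in the replay. It is empty in $\Pi$, so by (I1) it
is visited. By~(\ref{eq:child}), $p^+$ is not open.

It follows that no block of $\Pi$ has rested on $p^+$ since time~0. Such a
block could leave only by a push from the unvisited cell $p$, or by crossing
the quiet gap $g_0$.

So the replay block slid onto $p^+$. Had it come horizontally, it would have
crossed $g_0$ or been stopped across $g_0$, contrary to (I2). So it came
vertically, across a gap that by (I2) is not quiet. But $p^+$ is the end of
its vertical corridor, so that gap can cease to be quiet only if a block of
$\Pi$ rests on $p^+$. This is a contradiction.

\medskip\noindent{\em Step 4: (I2) is preserved.}
Suppose the pushed replay block crosses, or is stopped across, a gap $g$
that is still quiet after the push in $\Pi$. Then $g$ lies east of $g_0$.
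Let $\Lambda$ be the cells of the row between these two gaps. Just before
the push, $\Lambda$ is empty in the replay.

We show that $C$ has a block on a non-open cell of $\Lambda$. Both gaps have
been quiet so far. So every horizontal slide of $\Pi$ since time~0 that ends
in $\Lambda$ ends against another block in $\Lambda$. The present slide is
one of these. Take the first, and let $B$ be the block that stops it. By
Lemma~\ref{lem:pair} the previous move of $B$ was horizontal, so it was made
before time~0, and $B$ is in its place in $C$.

If the cell of $B$ is not open, we are done. Otherwise consider that
previous move. There is floor on both sides of $B$, so $B$ was stopped by a
horizontally adjacent block. By Lemma~\ref{lem:pair}, this block is on a
non-open cell and stays there until $B$ moves. So it too is present in $C$,
and it lies in $\Lambda$ because both gaps were quiet at time~0.

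Now we show that the replay always retains a block on a non-open cell of
$\Lambda$. Such a block can move only horizontally. By (I2) for the earlier
steps, it neither crosses nor is stopped across $g_0$ or $g$. So it stops
against another block in $\Lambda$, and two horizontally adjacent cells are
not both open. This contradicts the emptiness of $\Lambda$.

\medskip\noindent{\em Step 5: (I1) is preserved.}
Suppose the replay block stops on an unvisited cell $u$. By (I2), the last
gap it crossed is not quiet, so a block of $\Pi$ has rested on $u$ or slid
over it. A block that rested there is still there, by (F1). By (F3), only
the block just pushed can have slid over $u$. But then the cell east of $u$
was empty floor in $\Pi$. It was unvisited by (F2), and hence empty in the
replay by (I1). So the replay block would not have stopped on $u$.
\end{pf}

\begin{theorem}
\label{thm:cross}
In 2D PushPush, no corridor gadget is a general crossover or an alternator,
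even if fixed blocks are allowed.
\end{theorem}
\begin{pf}
Suppose the pair $a\to c,\ b\to d$ can be repeated arbitrarily often. There
are finitely many configurations, so some reachable configuration $C$
recurs after a positive number of pairs. Let $\Pi$ be this cyclic play.

Every cell reached in its first visit $a\to c$ traces back through parents
to $a$. If the parent path of $d$ began at $b$, it would therefore avoid all
these cells. But they include a path from $a$ to $c$, which it must meet.
So it begins at $a$, and Lemma~\ref{lem:replay} permits the leak $a\to d$.

For an alternator, take in the same way a cyclic play that starts with
$a\to a'$. From its initial configuration, Lemma~\ref{lem:replay} permits
$a\to b'$ or $b\to b'$. Neither is legal at that point.
\end{pf}

\subsection{Minimal Sliding}
For Push-1 no repetition is needed, and the robot can also keep its trail
clear.

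Take any sequence $\Pi$ of Push-1 visits from a configuration $C$. Let
$t(v)$ be the time at which cell $v$ is first visited, or $\infty$ if it
never is. Define parents as before, with one change. If $v$ is first entered
by a push, consider its two neighbors on the axis of that push. The one
visited earlier is the parent of $v$, and the other is its {\em pit}. Let
$v_0,\dots,v_n$ be the parent path of a visited port. The times $t(v_i)$
increase along it.

\begin{lemma}
\label{lem:trail}
Starting from $C$, the robot can follow $v_0,\dots,v_n$ in a single visit,
after which the whole path is empty.
\end{lemma}
\begin{pf}
We show by induction that each push of this replay moves a block from some
$v_i$ to its pit.

Consider the moment before step $i$, and a cell $x$ that is occupied in the
replay and has $t(x)>t(v_{i-1})$. Either $x$ holds its initial block, or $x$
is the pit of some $v_h$ with $h<i$. In the second case $t(x)>t(v_h)$, so
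$\Pi$ also pushed the block of $v_h$ onto $x$. In both cases $x$ is occupied
in $\Pi$ from time $t(v_{i-1})$ until time $t(x)$.

So if $v_i$ is occupied in the replay, $\Pi$ enters it by a push, and it has
a pit $x$ opposite $v_{i-1}$. Suppose $x$ too is occupied in the replay.
Since $t(x)>t(v_{i-1})$, both cells are occupied in $\Pi$ at time
$t(v_{i-1})$. Then $\Pi$ must clear $x$ before entering $v_i$, and must do
so by a push along the other axis. By the corridor hypothesis, the only
floor neighbors of $v_i$ are $v_{i-1}$ and $x$. Both are visited before
$v_i$, which leaves no candidate for $v_{i+1}$. Yet $v_i$ is not a port, so
$i<n$. Hence the pit is empty and the push is possible.

Finally, the pit of $v_i$ is not among $v_0,\dots,v_{i-1}$, because its
first-visit time exceeds $t(v_{i-1})$. So no block is ever pushed onto the
trail.
\end{pf}

\begin{theorem}
\label{thm:push1}
Consider a 2D Push-1 corridor gadget, with fixed blocks allowed. Whenever it
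permits a visit $x\to y$, it permits $x\to y$ followed by $y\to x$. If its
ports $a,b,c,d$ lie in this order around its outside and it permits
$a\to c$ followed by $b\to d$, then it permits $a\to d$. In particular it is
neither a permanent one-way gadget nor a general crossover.
\end{theorem}
\begin{pf}
For the first claim, apply Lemma~\ref{lem:trail} to the single visit
$x\to y$, and return along the empty path. For the second, the parent path
of $d$ begins at $a$, exactly as in the proof of Theorem~\ref{thm:cross}.
\end{pf}

Table~\ref{tab:results} collects the results. Its first two lines come from
Theorem~\ref{thm:universal}, and the last two from Theorems~\ref{thm:cross}
and~\ref{thm:push1}. The two middle lines differ only in dimension.

The conjectures of~\cite{OS99} were stated for all of 2D PushPush, and we
have not settled them in that generality. Our impossibility proofs need the
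absence of $2\times2$ floor squares. Even in corridors we do not decide
whether 2D PushPush has a permanent one-way gadget, because the replay of
Lemma~\ref{lem:replay} may close the path behind the robot. It would also be
interesting to know whether Theorem~\ref{thm:universal} holds for Push-1.
Our proof does not carry over, since it relies on a misfired block sliding
all the way to the socket or the threshold.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|c|c|c|c||c|c|c|}
\hline
{\em Dim} & {\em Sliding} & {\em Board} & {\em Fixed?} &
{\em One-way} & {\em Crossover} & {\em All gadgets}\\ \hline\hline
3D & max & any & no & yes & yes~\cite{OS99} & yes\\ \hline
3D & max & corridor & yes & yes & yes~\cite{OS99} & yes\\ \hline\hline
2D & max & corridor & yes & ? & no & no\\ \hline
2D & min & corridor & yes & no & no & no\\ \hline
\end{tabular}
\end{center}
\caption{Which permanent gadgets can be built.}
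\label{tab:results}
\end{table}

\end{document}
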